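# Sharp Privacy Limits for Repeated Compliance Queries on I.I.D. Crowdsourced Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—A crowdsourced net neutrality monitor can tell a user whether a measurement lies close to the mean of a subsampled cluster of similar measurements. Abba Legnazzi, Rottondi and Verticale proposed such a noise-free compliance test, with privacy parameters that grow linearly in the number $Q$ of queries.**

**This work finds the best possible dependence on $Q$ when measurements are i.i.d. with an arbitrary density and the adversary knows a target drawn from the same density. Let $\beta\le 1/2$ be the sampling rate and $n$ the expected sample size, with a suppression threshold of at most $n/2$. For $\log n\ll Q\ll n$ adaptive queries, the largest membership advantage over all densities is**
$$(1+o(1))\,\beta\sqrt{\frac{Q}{\pi n\log_2(n/Q)}}.$$
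**This is smaller than the mutual information bound by an unbounded factor, and an explicit attack attains it. We also find the limiting $(\epsilon,\delta)$ curve at this scale, and the order of the advantage for every $Q$. In the worst case, polynomially many non-adaptive queries gain only a constant factor over one query.**

***Index Terms*—Noiseless Privacy; Membership Inference; Composition; Network Neutrality**

## I. Introduction

Detecting traffic discrimination requires comparing one user's throughput with that of other users, and each comparison reveals something about those users. In the system of Abba Legnazzi, Rottondi and Verticale [1], a server subsamples its database once, groups the tuples into clusters and suppresses the small clusters. It then answers each query with one bit, which says whether the submitted value is close to the cluster mean.

For a cluster of $N$ tuples drawn from an unknown density, [1] states a bound $\epsilon\approx\ln(N(1-\beta))$ for one query and multiplies both privacy parameters by $Q$ for $Q$ queries. A user needs many queries to establish a violation, so the true dependence on $Q$ matters.

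Every answer in this system is a comparison against the same real number, and that number is an average. General composition arguments use neither fact. We show that together they save a logarithmic factor, whatever the density of the data.

This paper considers i.i.d. measurements and an adversary who knows a randomly drawn target tuple. For sampling rates up to $1/2$ and suppression thresholds up to half the expected sample size, it contributes: (1) a distribution-free privacy bound with the optimal leading constant for $\log n\ll Q\ll n$ adaptive queries; (2) a density and an attack that attain this bound; (3) the order of the worst-case advantage for any number of queries, adaptive or not.

Section II reviews earlier work. Section III describes the mechanism and the privacy definition. Section IV states the results, Section V compares them with other bounds, and Section VI concludes. The proofs are in the Appendix.

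## II. Related Work

Li, Qardaji and Su [2] show that sampling, data independent generalization and suppression give differential privacy. The test of [1] also uses the ungeneralized measurements, so its analysis relies on the randomness of the data.

Noiseless privacy [3] and privacy under partial knowledge [4] formalize protection of this kind. Breutigam and Reischuk study subsampling in such a model [5] and obtain composition bounds by answering different queries on disjoint parts of the database [6]. Here, all queries are answered on one sample.

Membership inference from a released mean is analyzed in [7], [8]. Aubinais, Gassiat and Piantanida [9] bound the advantage for functions of empirical means by a distribution-dependent multiple of $n^{-1/2}$, and they determine the optimal advantage for discrete data. Our attack ends with the same kind of likelihood ratio test. Our bounds, however, are uniform over distributions and depend on the number of queries.

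The best distribution-free bound that we know of comes from mutual information. A symmetric $Q$-bit statistic of $n$ i.i.d. records has at most $Q/n$ bits of information about each, and Pinsker's inequality gives advantage $O(\sqrt{Q/n})$; see [9], [10]. Recent accounting for adaptive queries on a persistent sample also adds up mutual information [11]. For general statistics this order is tight when $Q\le n$, as majority votes on $Q$ independent fair binary attributes show. We improve it for compliance queries.

Several ideas in our proof come from elsewhere. Entropy increments of random walks are used to measure the effect of one step in [12], [13]. Lemma 3 combines the variance contraction of Dembo, Kagan and Shepp [14] with the argument of the "$2/\pi$ theorem" of [15]; related bounds for quantized functions appear in [16]. For a single interval, the order $m^{-1/2}$ in Theorem 3 is familiar from the Kolmogorov–Rogozin inequality (see [17]). What is new is the sharp dependence on the number of intervals, and the privacy curve that follows from it.

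## III. System Model

### A. Basic Mechanism

We consider the cluster of the target tuple, with one mean per cluster as in the privacy analysis of [1]. The cluster contains $N-1$ other tuples, whose outcomes are i.i.d. with density $f$. No moment or smoothness condition is placed on $f$. The target has outcome $x$ and is either present or absent.

Each tuple is kept independently with probability $\beta$, once and for all. If fewer than $k$ tuples remain, every query returns False. Otherwise, let $\bar X$ be the mean of the remaining outcomes. A query $q\in\mathbb R$ returns False exactly when $|q-\bar X|\le\sigma$, where $\sigma>0$ is a system parameter. Throughout,
$$n=\beta N,\qquad 0<\beta\le\tfrac12,\qquad 1\le k\le n/2. \tag{1}$$

### B. Attack Scenario

The adversary knows $f$, $x$ and all parameters. It submits $Q$ queries, which may depend on $x$, and *accepts* if it believes the target is present. Its *budget* is
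$$B=\begin{cases}Q&\text{for adaptive queries,}\\ \log_2(Q+1)&\text{for non-adaptive queries.}\end{cases}$$

### C. Privacy Definition

Let $P_1(x)$ and $P_0(x)$ be the acceptance probabilities with the target present and absent, and let $X$ have density $f$. We define $\delta^*(\epsilon)$ as the least $\delta$ such that
$$\mathbb E P_1(X)\le e^\epsilon\,\mathbb E P_0(X)+\delta,\qquad \mathbb E P_0(X)\le e^\epsilon\,\mathbb E P_1(X)+\delta \tag{2}$$
for every density and every adversary of the given kind and budget. Thus $\delta^*(0)$ is the largest membership advantage.

This is a distributional guarantee, weaker than differential privacy for fixed databases. Some restriction on the target is necessary. If $f$ is supported on $[0,\sigma]$ and $x>N\sigma$, one query exposes the target whenever it belongs to an unsuppressed sample.

The calculation in [1] averages over $x$ without giving it to the adversary. Our upper bounds cover that experiment too. Our lower bounds use knowledge of $x$, as the attack scenario of [1] allows.

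## IV. Privacy Evaluation

### A. General Case

Let $\xi$ be standard normal, with density $\varphi$ and distribution function $\Phi$, and put $\Lambda(t)=\mathbb E(\xi-t)_+$. The function $t\Lambda(t)$ increases up to $t_*\approx0.612$ and then decreases (see Lemma 5). Define
$$\Gamma(t)=\max_{0<w\le1}w\Lambda(wt)=\begin{cases}\Lambda(t),&0\le t\le t_*,\\ t_*\Lambda(t_*)/t,&t>t_*.\end{cases}$$

**Theorem 1.** *Assume (1), and let $n\to\infty$ with $B/\log n\to\infty$ and $B/n\to0$. Put*
$$\mu=\beta\sqrt{\frac{2B}{n\log_2(n/B)}}.$$
*Then, for every fixed $t\ge0$,*
$$\delta^*(t\mu)=(\Gamma(t)+o(1))\,\mu .$$
*In particular, $\delta^*(0)=(1+o(1))\,\beta\sqrt{B/(\pi n\log_2(n/B))}$.*

Outside this range of budgets we determine the advantage up to constant factors.

**Theorem 2.** *Assume (1), with $n$ larger than an absolute constant. For every $Q\ge1$, up to absolute constant factors,*
$$\delta^*(0)\asymp\beta\min\left\{1,\ \sqrt{\frac1n+\frac{B}{n\log_2(2+n/B)}}\right\}.$$

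### B. Fixed Sample Size

Both upper bounds follow from an inequality for sums. Let $\mathcal I_K$ be the family of subsets of $\mathbb R$ with at most $K$ boundary points. Let $X,X_1,X_2,\dots$ be i.i.d. with a density, and put $S_j=X_1+\dots+X_j$.

**Theorem 3.** *For integers $m\ge2$ and $K\ge1$, put*
$$L=\ln(Km^3),\qquad\lambda=L/m,\qquad\nu=\sqrt{2\lambda/\ln(1/\lambda)},$$
*and suppose $\lambda<1$. For a measurable family of sets $A_x\in\mathcal I_K$, let*
$$p(x)=\Pr[S_m\in A_x],\qquad\Delta(x)=\Pr[x+S_{m-1}\in A_x]-p(x).$$
*Then, for all $t\ge0$,*
$$\mathbb E\big[\,|\Delta(X)|-t\nu\,p(X)\big]\le(\Gamma(t)+o(1))\,\nu,$$
*where the term $o(1)$ depends only on $\lambda$ and tends to zero with $\lambda$.*

The reasoning is as follows. A test with advantage $a$ on $m$ summands can be averaged into a test on $i<m$ summands. The advantage stays the same, while the variance shrinks by a factor $i/m$. The sum of $i$ values therefore holds information of order $a^2m/i$ about one summand. These amounts add up over $i$ and their total is at most about $L$, so the harmonic series supplies the logarithm. Exact sums may carry infinite information, so the proof must first construct a suitable discretization.

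For the attack, we divide the population into about $2B/\log_2(n/B)$ types whose outcomes are rationally independent. The mean then encodes the frequencies of all the types, and $B$ bits suffice to decode a typical sample.

## V. Numerical Assessment

In the range of Theorem 1, the mutual information argument (see Lemma 2) bounds the advantage by $(1+o(1))\beta\sqrt{B\ln2/(2n)}$. This exceeds the true worst case by a factor asymptotic to $\sqrt{(\pi/2)\ln(n/B)}$.

Table I compares $\Gamma$ with $\Lambda$, which is the limiting curve of a Gaussian mechanism [18] with the same advantage. The curves agree up to $t_*$. Beyond that point, the extremal density exposes only a fraction $(t_*/t)^2$ of the users, and $\epsilon\,\delta^*(\epsilon)$ is asymptotic to $t_*\Lambda(t_*)\mu^2\approx0.101\mu^2$.

TABLE I. LIMIT OF $\delta/\mu$ AT $\epsilon=t\mu$

| $t$ | 0 | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|---|
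| Compliance queries, $\Gamma(t)$ | 0.399 | 0.198 | 0.101 | 0.051 | 0.025 |
| Gaussian mechanism, $\Lambda(t)$ | 0.399 | 0.198 | 0.083 | 0.0085 | $7\cdot10^{-6}$ |

Theorem 2 also measures the value of adaptivity. For any fixed $C$, a batch of $n^C$ queries has worst-case advantage $\Theta(\beta/\sqrt n)$, the same order as one query. An advantage of order $\beta$ takes order $n$ adaptive queries, or exponentially many non-adaptive ones.

The constants in Theorem 1 are limits, and our error terms decay slowly. They should not be read as certified values for small clusters. The extremal densities are also highly structured, and a particular data set may leak much less.

## VI. Conclusion

For i.i.d. data and a known random target, and under (1), we have found the order of the worst-case membership advantage of the compliance test for every number of queries. For budgets with $\log n\ll B\ll n$, we have found its leading constant and the privacy curve at the scale of the advantage. In that range, any improvement requires assumptions on the density or a change of mechanism. The leading constant for $B=O(\log n)$ or $B=\Theta(n)$, and the curve for $\epsilon\gg\mu$, remain open.

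## Appendix

Entropy $H$, mutual information $I$ and relative entropy $D$ are in nats. Let $J(p)=\varphi(\Phi^{-1}(p))$, with $J(0)=J(1)=0$. The function $J^2$ is Lipschitz. If $F\in[0,1]$ has mean $p$, then $\mathbb E[F\xi]\le J(p)$, with equality for the indicator of an upper tail of $\xi$.

### A. Preliminary Lemmas

**Lemma 1.** *The set of means accepted by a deterministic adversary belongs to $\mathcal I_{2^{B+1}}$. If $f$ is supported on an interval of length $\sigma$, every set in $\mathcal I_{2^B-1}$ can be realized on that interval, up to finitely many points.*

*Proof.* A strategy contains at most $2^B-1$ queries, each with two endpoints. Conversely, for $z$ in the supporting interval, the query $z+\sigma$ tests whether $\bar X\ge z$. The adversary can locate $\bar X$ among $2^B-1$ points by binary search or, in the non-adaptive case, by testing all of them. ∎

**Lemma 2.** *(a) If $W$ is a finite-valued symmetric function of i.i.d. $Y_1,\dots,Y_i$, then*
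$$D(P_{Y_1|W=w}\,\|\,P_{Y_1})\le\frac1i\ln\frac1{\Pr[W=w]}.$$

*(b) For $j\ge3$, the function $\alpha(y)=\sup_{A\in\mathcal I_K}|\Pr[y+S_{j-1}\in A]-\Pr[S_j\in A]|$ satisfies $\mathbb E\alpha(X)^2\le2\ln(Kj)/j$.*

*Proof.* Part (a) is standard [19]. The conditional law of the whole vector has divergence $\ln(1/\Pr[W=w])$ from the product law. This is at least the sum of the $i$ marginal divergences, which are equal.

For (b), partition $\mathbb R$ into $Kj$ intervals equally likely under $S_j$. Given $A\in\mathcal I_K$, form $A^+$ by adding, and $A^-$ by removing, the cells that contain a boundary point of $A$. Both are unions of cells, and
$$A^-\subseteq A\subseteq A^+,\qquad\Pr[S_j\in A^+\setminus A^-]\le1/j. \tag{3}$$
Hence $\alpha(y)\le\alpha_0(y)+1/j$, where $\alpha_0(y)$ is the total variation distance between the laws of the cells of $y+S_{j-1}$ and $S_j$. By (a) and Pinsker's inequality, $\mathbb E\alpha_0(X)^2\le\ln(Kj)/(2j)$. Now use $\alpha^2\le2\alpha_0^2+2/j^2$. ∎

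**Lemma 3.** *Let $F\in[0,1]$ be a symmetric function of i.i.d. $Y_1,\dots,Y_r$, with mean $p$ and $|\mathbb E[F|Y_1]-p|\le\tau$. For $i\le r$,*
$$\operatorname{Var}\mathbb E[F|Y_1,\dots,Y_i]\le\frac ir\Big(J(p)^2+2\tau+\frac ir\Big).$$

*Proof.* Put $g(y)=\mathbb E[F|Y_1=y]-p$ and $s^2=r\,\mathbb Eg(Y_1)^2$. In the Hoeffding decomposition of $F$, the first level has variance $s^2$. Conditioning on $i$ variables multiplies the variance of level $j$ by $\binom ij/\binom rj\le(i/r)^j$. The variance in question is therefore at most $(i/r)s^2+(i/r)^2$.

Suppose $s>0$ and put $T=\sum_jg(Y_j)/s$, so that $\mathbb E[FT]=s$. A sum of independent centered variables with total variance one is at Wasserstein-1 distance from $\xi$ at most the sum of their third absolute moments [20]. So $T$ can be coupled to $\xi$ with $\mathbb E|T-\xi|\le\tau/s$. This gives $s\le J(p)+\tau/s$. Hence $s^2\le(s^2+J(p)^2)/2+\tau$, that is, $s^2\le J(p)^2+2\tau$. ∎

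**Lemma 4.** *For probability laws $P,P'$ with finite divergence and bounded $g$,*
$$(\mathbb E_Pg-\mathbb E_{P'}g)^2\le2D(P\|P')\max\{\mathbb E_Pg^2,\mathbb E_{P'}g^2\}.$$

*Proof.* Let $u=dP/dP'$. We use the inequality $u\ln u-u+1\ge3(u-1)^2/(2u+4)$ from the usual proof of Pinsker's inequality. With Cauchy–Schwarz it gives
$$(\mathbb E_{P'}[g(u-1)])^2\le2D(P\|P')\,\mathbb E_{P'}[g^2(u+2)/3].\qquad∎$$

**Lemma 5.** *If $U\ge0$ and $p\in[0,1]$ are random variables with $\mathbb EU^2\le1$, then $\mathbb E[UJ(p)-tp]\le\Gamma(t)$ for all $t\ge0$.*

*Proof.* The derivative of $z\Lambda(z)$ is $\varphi(z)-2z(1-\Phi(z))$. It changes sign once, at $t_*<1$, because
$$z(1-\Phi(z))/\varphi(z)=\int_0^\infty e^{-y-y^2/(2z^2)}\,dy$$
increases from $0$ to $1$.

Let $G(s)=\mathbb E(\sqrt s\,\xi-t)_+$. For fixed $u$ and $p$,
$$uJ(p)-tp=\mathbb E\big[(u\xi-t)\mathbf 1\{\xi>\Phi^{-1}(1-p)\}\big]\le G(u^2).$$
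The derivative $G'(s)=\varphi(t/\sqrt s)/(2\sqrt s)$ is positive, and it decreases for $s>t^2$. For $t>0$, we have $G(s)/s=z\Lambda(z)/t$ with $z=t/\sqrt s$, and this is largest at $s_*=(t/t_*)^2>t^2$. Replacing $G$ on $[0,s_*]$ by its chord thus gives an increasing concave majorant, whose value at $1$ is $\Gamma(t)$. For $t=0$, $G$ is already concave. Apply Jensen's inequality. ∎

### B. Proof of Theorem 3

We may assume that $\lambda$ is small, and hence that $m$ is large. Put
$$\ell=\ln(1/\lambda),\qquad M=Km,\qquad\tau=\lambda^{1/8}.$$
Note that $1/m\le\lambda$ and $\ell\le\ln m$. All error terms below are uniform in $x$, the density and the sets.

*Step 1. A common partition, and removal of influential values.* Let $\mathcal P$ be a partition of $\mathbb R$ into $M$ intervals equally likely under $S_m$, and let $\mathcal E$ be its set of finite endpoints. Using (3), put $A'_x=A_x^+$ if $\Delta(x)\ge0$, and $A'_x=A_x^-$ otherwise. Passing to $A'_x$ changes $p(x)$ by at most $1/m$ and lowers $|\Delta(x)|$ by at most $1/m$. The symbols $p$ and $\Delta$ keep their original meaning.

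Let $\alpha$ be the function of Lemma 2(b) for $j=m-1$ and the family $\mathcal I_M$. Then $\mathbb E\alpha(X)^2\le3\lambda$. Since $\mathcal I_M$ is translation invariant, conditioning on one summand shows that $|\Delta(x)|\le\alpha(x)$. The same holds with $A'_x$ in place of $A_x$.

Call $y$ *ordinary* if $\alpha(y)\le\tau$, and *exceptional* otherwise. The probability $\theta$ that $X$ is exceptional is at most $3\lambda^{3/4}$.

Let $r=\lfloor(1-\tau)m\rfloor$, and let $Y_1,\dots,Y_r$ be i.i.d. copies of $X$ conditioned to be ordinary. Independently, draw $Z'\sim\mathrm{Bin}(m-2,\theta)$. Let $R$ be the sum of $Z'$ fresh exceptional values and $(m-r-Z')_+$ fresh ordinary values, and put
$$S^*=Y_1+\dots+Y_r+R.$$
Markov's inequality gives $\Pr[Z'>m-r]\le\theta/\tau\le3\lambda^{5/8}$. Therefore $Y_3+\dots+Y_r+R$ is within $\theta/\tau$ of $S_{m-2}$ in total variation. Also, each $Y_j$ is within $\theta$ of $X$.

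Define $p^*(x)=\Pr[S^*\in A'_x]$ and $a(x)=\Pr[x+S^*-Y_1\in A'_x]-p^*(x)$. The preceding estimates give
$$|p^*-p|=O(\lambda^{5/8}),\qquad|\Delta|\le|a|+O(\lambda^{5/8}),\qquad|a|\le\alpha+O(\lambda^{5/8}). \tag{4}$$
Moreover, for every real $z$ and every $A\in\mathcal I_M$, the function
$$y\mapsto\Pr[z+y+Y_3+\dots+Y_r+R\in A] \tag{5}$$
varies by at most $2\tau+2\theta/\tau\le3\tau$ over ordinary $y$.

*Step 2. Tests on shorter sums.* Put $b=\lceil\ell^3\rceil$, $i_0=\lceil L\ell^6\rceil$ and $i_1=\lfloor r/b\rfloor$. Then
$$\sum_{i=i_0}^{i_1}\frac1i=(1+o(1))\,\ell. \tag{6}$$
For $i_0\le i\le i_1$, the ratio $\rho=i/r$ lies in $[\lambda\ell^6,\ell^{-3}]$. Let $\Sigma_i=Y_1+\dots+Y_i$, let $R_i$ be an independent copy of $S^*-\Sigma_i$, and define
$$\psi_i(x,s)=\Pr[s+R_i\in A'_x]-p^*(x).$$
Let $\mathcal G=\{x:\alpha(x)\le\ell\sqrt\lambda\}$ and $v(x)=J(p(x))^2+1/\ell$. Every $x\in\mathcal G$ is ordinary and has $|a(x)|\le2\ell\sqrt\lambda$. We claim that, for $x\in\mathcal G$,
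$$\begin{aligned}\mathbb E\psi_i(x,\Sigma_i)&=0,&\mathbb E\psi_i(x,\Sigma_i)^2&\le\rho v(x),\\ \mathbb E[\psi_i(x,\Sigma_i)\mid Y_1=x]&=a(x),\qquad&\mathbb E[\psi_i(x,\Sigma_i)^2\mid Y_1=x]&\le\rho v(x).\end{aligned} \tag{7}$$

The means follow from the definitions. For the second moments, apply Lemma 3 to $F=\Pr[S^*\in A'_x\mid Y_1,\dots,Y_r]$, first as it stands and then with $Y_1=x$ fixed. By (5), its hypothesis holds with $3\tau$ in both cases. Since $(i-1)/(r-1)\le\rho$, the two second moments are at most
$$\rho\big(J(p^*)^2+6\tau+\rho\big)\qquad\text{and}\qquad a^2+\rho\big(J(p^*+a)^2+6\tau+\rho\big).$$
Now (7) follows from (4), the Lipschitz property of $J^2$, and the bounds $a^2\le4\rho/\ell^4$ and $\rho\le\ell^{-3}$.

*Step 3. A scale at which the sum has small entropy.* Since $S^*$ has a density, there is an $h>0$ such that $\mathcal H=\mathcal E+[-h,h]$ satisfies
$$\Pr[S^*\in\mathcal H]=\lambda. \tag{8}$$
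We use (8) as a lower bound here and as an upper bound in Step 4.

Call $s$ *weak* if $\Pr[s+R_{i_1}\in\mathcal H]<\lambda/(2b)$. Split $Y_1,\dots,Y_{bi_1}$ into $b$ blocks of length $i_1$. The probability that $S^*\in\mathcal H$ and some block sum is weak is at most $\lambda/2$. By (8), no block sum is weak with probability at least $\lambda/2$. The blocks are independent, so
$$\Pr[\Sigma_{i_1}\text{ is weak}]\le\frac{\ln(2/\lambda)}b\le\eta:=\frac2{\ell^2}.$$

Let $\mathcal C$ be the set of integers $j$ such that the grid cell $[jh,(j+1)h)$ contains a point that is not weak. Each such cell meets the random set $\mathcal H-R_{i_1}$ with probability at least $\lambda/(2b)$. That set never meets more than $3M$ grid cells. Hence $|\mathcal C|\le6Mb/\lambda$, and so $|\mathcal C|+1\le Mm^2=e^L$.

Let $V=\lfloor\Sigma_{i_1}/h\rfloor$ if this integer is in $\mathcal C$, and $V=\bot$ otherwise. Then
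$$H(V)\le L,\qquad\Pr[V=\bot]\le\eta. \tag{9}$$

*Step 4. One information budget for all lengths.* For $i_0\le i\le i_1$, let $\mathbf Y_i=(Y_{i+1},\dots,Y_{i_1})$. Fix a partition $\mathcal P_i$ of $\mathbb R$ into $Mm$ intervals equally likely under $\Sigma_i$. If $V\ne\bot$, put $W_i=V$. Otherwise, let $W_i$ consist of $\bot$ and the cell of $\mathcal P_i$ containing $\Sigma_i$. Put $O_i=(W_i,\mathbf Y_i)$.

By independence, $I(Y_1;O_i)=I(Y_1;W_i\mid\mathbf Y_i)$. Write this as an average, over the values of $W_i$ and $\mathbf Y_i$, of the divergence between the conditional and unconditional laws of $Y_1$. The values with $V\ne\bot$ contribute at most $I(Y_1;V\mid\mathbf Y_i)$, which equals $I(Y_i;V\mid\mathbf Y_i)$ by symmetry.

Given $\mathbf Y_i$, the variable $W_i$ is a symmetric function of $Y_1,\dots,Y_i$. It has at most $Mm$ values with $V=\bot$, of total probability $\eta'=\Pr[V=\bot\mid\mathbf Y_i]$. By Lemma 2(a), these contribute at most
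$$\frac1i\,\mathbb E\Big[\eta'\ln\frac{Mm}{\eta'}\Big]\le\frac\eta i\ln\frac{Mm}\eta\le\frac{\eta L}i.$$
Here we used that $s\ln(Mm/s)$ is concave and increasing on $[0,1]$, and that $1/\eta\le m$. The chain rule gives $\sum_iI(Y_i;V\mid\mathbf Y_i)\le H(V)$. With (6) and (9), we obtain
$$\sum_{i=i_0}^{i_1}I(Y_1;O_i)\le(1+o(1))L. \tag{10}$$

Next we estimate $\Sigma_i$ from $O_i$. If $V\ne\bot$, put $\hat\Sigma_i=hV-(Y_{i+1}+\dots+Y_{i_1})$, which is within $h$ of $\Sigma_i$. Otherwise, let $\hat\Sigma_i$ be a fixed point of the reported cell.

Let $\kappa$ be the probability, over $R_i$ alone, that $\hat\Sigma_i+R_i$ and $\Sigma_i+R_i$ lie in different cells of $\mathcal P$. This can happen in two ways:

1) If $V\ne\bot$, it requires $\Sigma_i+R_i\in\mathcal H$, which has probability $\lambda$ by (8).
2) If $V=\bot$, it requires the $\mathcal P_i$-cell of $\Sigma_i$ to meet $\mathcal E-R_i$. For each fixed $R_i$, this has probability at most $1/m$.

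Every $A'_x$ is a union of cells of $\mathcal P$. Therefore
$$\sup_x|\psi_i(x,\hat\Sigma_i)-\psi_i(x,\Sigma_i)|\le\kappa,\qquad\mathbb E\kappa^2\le\mathbb E\kappa\le2\lambda. \tag{11}$$

*Step 5. Summing over the lengths.* Let $c(x)=\mathbf 1_{\mathcal G}(x)a(x)/v(x)$, so that $|c|\le2\ell^2\sqrt\lambda$. Put
$$\omega^2=\mathbb E[c(Y_1)a(Y_1)]=\mathbb E[c(Y_1)^2v(Y_1)].$$
We claim that $\omega\le(1+o(1))\nu$, and to prove it we may assume $\omega\ge\nu$.

Apply Lemma 4 to the joint law of $(Y_1,O_i)$ and the product of its marginals, with $g(x,O_i)=c(x)\psi_i(x,\hat\Sigma_i)$. By (7) and (11), the two means of $g$ differ by at least
$$\omega^2-8\ell^2\lambda^{3/2}=(1-o(1))\,\omega^2.$$
Both $L^2$ norms are at most
$$\sqrt\rho\,\omega+3\ell^2\lambda=(1+o(1))\sqrt\rho\,\omega,$$
because $\sqrt\rho\,\omega\ge\lambda\ell^{5/2}$. Thus, uniformly in $i$,
$$I(Y_1;O_i)\ge(1-o(1))\frac{\omega^2r}{2i}.$$
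Summing with (6) and (10) gives $\omega^2m\ell/2\le(1+o(1))L$, which is the claim.

Finally, let
$$U=\frac{\mathbf 1_{\mathcal G}(X)\,|a(X)|}{\sqrt{v(X)}\,\max\{\omega,\nu\}}.$$
On $\mathcal G$ the density of $X$ is at most that of $Y_1$, so $\mathbb EU^2\le1$. When $X\in\mathcal G$, the claim and (4) give
$$|\Delta(X)|\le\nu UJ(p(X))+o(\nu)(1+U).$$
The remaining targets contribute at most
$$\mathbb E[\alpha(X)\mathbf 1\{X\notin\mathcal G\}]\le3\sqrt\lambda/\ell=o(\nu).$$
Hence $\mathbb E[|\Delta(X)|-t\nu p(X)]\le\nu\,\mathbb E[UJ(p(X))-tp(X)]+o(\nu)$, and Lemma 5 completes the proof. ∎

### C. Proof of Theorem 1

Since (2) is linear in the strategy, it suffices to consider deterministic adversaries. Let $p_m^+(x)$ and $p_m(x)$ be the acceptance probabilities for a sample of size $m$ that does and does not contain the target, with $p_0^+=p_0$. Put $\Delta_m=p_m^+-p_m$. For $Z\sim\mathrm{Bin}(N-1,\beta)$,
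$$P_0=\mathbb E_Z\,p_Z,\qquad P_1-P_0=\beta\,\mathbb E_Z[p^+_{Z+1}-p_Z]. \tag{12}$$

By (1), $\operatorname{Var}Z=\Theta(n)$. By unimodality, the total variation distance between $Z$ and $Z+1$ is $\max_j\Pr[Z=j]=O(n^{-1/2})$. Let $\mathcal N$ be the set of integers within $n^{3/4}$ of $n$. Chebyshev's inequality gives $\Pr[Z\notin\mathcal N]=O(n^{-1/2})$. So, uniformly in $x$,
$$P_1-P_0=\beta\,\mathbb E_Z[\Delta_Z\mathbf 1\{Z\in\mathcal N\}]+O(\beta n^{-1/2}). \tag{13}$$
Under the hypotheses of the theorem, $\mu\to0$ and $\beta n^{-1/2}=o(\mu)$. For large $n$, no sample with size in $\mathcal N$ is suppressed.

*Upper bound.* For $m\in\mathcal N$, multiply the accepted set of means by $m$. By Lemma 1, Theorem 3 applies to $p_m$ and $\Delta_m$ with $K=2^{B+1}$, and $\beta\nu=(1+o(1))\mu$ uniformly in $m\in\mathcal N$. Let $\epsilon=t\mu$. By (12), (13) and the continuity of $\Gamma$,
$$\mathbb E\big[|P_1(X)-P_0(X)|-\epsilon P_0(X)\big]\le(\Gamma(t)+o(1))\mu.$$
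Both $P_1-e^\epsilon P_0$ and $P_0-e^\epsilon P_1$ are at most $e^\epsilon|P_1-P_0|-\epsilon P_0$. The case $t=0$ shows that $(e^\epsilon-1)\mathbb E|P_1-P_0|=O(\mu^2)$. This proves the upper bound.

*Lower bound: the density.* Fix $\gamma\in(0,1)$ and $w\in(0,1]$, and put
$$d=\Big\lfloor\frac{2\gamma^2B}{\log_2(n/B)}\Big\rfloor,\qquad u=\frac{w^2}d.$$
Then $d\to\infty$ and $d/n\to0$. Choose $z_1,\dots,z_d\in(0,\sigma/2)$ linearly independent over $\mathbb Q$, and let $z_0=0$. A tuple has each type $j\ge1$ with probability $u$, and type $0$ with probability $1-w^2$.

A sample of size $m\le N$ with type counts $n_1,\dots,n_d$ has nominal mean $\sum_jn_jz_j/m$. Distinct frequency vectors $(n_j/m)_j$ have distinct nominal means. Choose $0<s<\sigma/2$ smaller than every gap between these finitely many numbers. The outcome of a tuple of type $j$ is $z_j$ plus independent uniform noise on $[0,s]$. This defines a density on $[0,\sigma]$ for which $\bar X$ determines the frequency vector and $x$ determines the type of the target.

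*Lower bound: the attack.* Let $\ell'=\ln(n/B)$. Call $(m,n_1,\dots,n_d)$ *typical* if $m\in\mathcal N$ and $\sum_j(n_j-mu)^2\le n\ell'$. For an i.i.d. sample this sum has mean at most $m$. So for each $m\in\mathcal N$ the sample is typical with probability $1-o(1)$.

For fixed $m$, unit cubes centered at the typical count vectors fit in a ball of radius $2\sqrt{n\ell'}$. That ball has volume at most $(8\pi en\ell'/d)^{d/2}$. The number of typical configurations is therefore at most
$$n\,(8\pi en\ell'/d)^{d/2}=2^{(\gamma^2+o(1))B}.$$

The adversary rejects targets of type $0$. For a target of type $j\ge1$, it accepts when the frequency vector is that of some typical configuration and
$$\zeta:=\frac\beta\mu\Big(\frac{n_j}{mu}-1\Big)\ge t.$$
The accepted means form a union of at most $2^{(\gamma^2+o(1))B}$ intervals. By Lemma 1, this test fits the budget for large $n$.

*Lower bound: the analysis.* At sample size $m$, the likelihood ratio of the counts with and without a target of type $j$ is $n_j/(mu)$. With $\epsilon=t\mu$, and expectations taken without the target,
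$$\beta\Delta_m-\epsilon p_m=\mu\,\mathbb E[(\zeta-t)\mathbf 1\{\text{accept}\}]\ge\mu\,\mathbb E[(\zeta-t)_+\mathbf 1\{\text{typical}\}].$$
Uniformly for $m\in\mathcal N$, the variable $\zeta$ has mean zero and variance tending to $\gamma^2/w^2$. It is asymptotically normal because $mu\to\infty$ and $u\to0$. Its second moments are bounded, so the last expectation tends to $\mathbb E(\gamma\xi/w-t)_+$.

The target has nonzero type with probability $w^2$. Using (12), (13) and $e^\epsilon=1+\epsilon+O(\mu^2)$, we obtain
$$\liminf\frac{\delta^*(t\mu)}\mu\ge w\,\mathbb E(\gamma\xi-wt)_+.$$
Letting $\gamma\to1$ and maximizing over $w$ gives $\Gamma(t)$. ∎

### D. Proof of Theorem 2

*Upper bound.* By (12), $\delta^*(0)\le\beta$. This suffices for $B\ge cn$, for any fixed $c>0$. If $c$ is small and $B<cn$, then Theorem 3 with $t=0$ and (13) give
$$\delta^*(0)=O\left(\beta\sqrt{\frac{L}{n\ln(n/L)}}+\frac\beta{\sqrt n}\right),\qquad L=\Theta(B+\log n).$$
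This is $O(\beta/\sqrt n)$ for $B\le\log n$, and $O\big(\beta\sqrt{B/(n\log(n/B))}\big)$ otherwise.

*Lower bound.* There is an absolute constant $C$ such that $\delta^*(0)\ge\mu/3$ whenever $n\ge C$ and $C\log n\le B\le n/C$. Otherwise, a sequence of counterexamples with $C\to\infty$ would contradict Theorem 1, since $\Gamma(0)>1/3$. The range $B>n/C$ follows by monotonicity in the number of queries.

For $B<C\log n$, it suffices to obtain advantage $\Omega(\beta/\sqrt n)$ with one query. Let $f$ be uniform on $[-\sigma/2,\sigma/2]$, and accept when $\bar X$ has the sign of $x$. For $k\le m\le2n$, the sum $S_m$ has a symmetric unimodal density, and $\Pr[|S_m|\le\sigma\sqrt n]\ge5/6$ by Chebyshev's inequality. Hence
$$p^+_{m+1}(x)-p_m(x)=\Pr[0\le S_m\le|x|]\ge\frac{5|x|}{12\sigma\sqrt n}.$$
Also $\Pr[Z\notin[k,2n]]=O(1/n)$ and $\mathbb E|X|=\sigma/4$. By (12), the advantage is at least $\beta\big(5/(48\sqrt n)-O(1/n)\big)$. ∎
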